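# A NOTE ON INFERRING ALMOST TERMINAL-FIXED EVEN LINEAR LANGUAGES WITHOUT STATE MERGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives short, self-contained proofs of Mäkinen's results that almost terminal-fixed even linear grammars have 1-reversible control sets and that their languages are inferable from positive samples. The inference algorithm only collects productions, and it runs in linear time over a fixed alphabet. We also show that the control sets are local.

**Key Words and Phrases:** grammatical inference, positive samples, even linear language, control set, reversible language, local language.

## 1. Introduction

Mäkinen [8] has proved that the control set of an almost terminal-fixed even linear grammar is 1-reversible, and has concluded that the languages of these grammars can be inferred from positive samples [8, Theorem 4 and Corollary 1]. His argument passes from the grammar to a regular grammar for its Szilard language, and then to a homomorphic image of that language. Takada's reduction [11] turns the samples into words of this image, and Angluin's state merging algorithm [1] does the inference. Most of the work lies in the correctness of that algorithm.

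Later papers treat other subclasses of even linear languages. Koshiba, Mäkinen and Takada [6] learn the languages that are LR(k) in the strong sense, with almost linear update time. Closest to the present note, Sempere and García [10] define subclasses by local testability and reduce their inference to algorithms for regular languages.

In this note we show that Mäkinen's class needs neither a reduction nor merging. His own observation, that a pair of terminals determines the nonterminal between them, allows us to use the pair as the *name* of the nonterminal. The productions can then be read directly off the sample words (Theorem 3). Over a fixed alphabet this takes linear time, a bound given in [8] only for the smaller class of terminal-fixed languages. The same observation gives 1-reversibility without auxiliary grammars (Theorem 1). It also shows that the control set is local (Theorem 2), which answers a question left open in [8]. The proofs of these three theorems use no cited result and are independent of each other.

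The devices we use are known. Pairing the letters of a word from both ends comes from [9, 11]. Naming a state after the last symbol read is the classical construction of an automaton for a local language [2]. Collecting pieces of the samples until a finite supply is exhausted is the standard way to learn such languages [3]; see also [5] and [7, Theorem 2]. Our contribution is to apply these devices directly to Mäkinen's grammars. We know [6] and [10] only from their abstracts, and we claim no priority over them for the locality statement.

## 2. Notations and preliminaries

We write λ for the empty word and len(w) for the length of w. Throughout, a *grammar* G has a finite terminal alphabet Σ, a start symbol S, and productions of two kinds:

- *continuing* productions A→aBb, where a, b ∈ Σ and B is a nonterminal;
- *terminating* productions A→u, where u ∈ Σ\* and len(u) ≤ 2.

This includes the normal form for even linear grammars used in [8], where u = λ is allowed only for A = S.

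The grammar G is *almost terminal-fixed* if any two productions A→aBb and C→aDb satisfy B = D. It is *terminal-fixed* if they also satisfy A = C. The same adjectives apply to the languages generated. When G is almost terminal-fixed and has a production A→aBb, we denote the uniquely determined nonterminal B by **N(a,b)**.

The *type* of A→aBb is the symbol ⟨a,b⟩, and the type of A→u is the symbol ⟨u⟩. Let X be the set of types occurring in G. The *trace* of a derivation is the string of the types of its productions. The *control set* K(G) consists of the traces of all derivations from S to terminal words. A trace determines the word derived, so K(G) determines L(G).

Two productions have the same type exactly when they coincide after every nonterminal is replaced by S. Hence, K(G) is the language denoted by g(Sz(G)) in [8], the image of the Szilard language of G under the universal homomorphism.

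A *positive presentation* of L is an infinite sequence w₁, w₂, … whose set of terms is L. An algorithm *infers L from positive samples* if, on every positive presentation, its conjectures are eventually one and the same grammar, and this grammar generates L. This is identification in the limit [4].

## 3. Reversible and local control sets

For K ⊆ X\* and σ ∈ X\*, put Q_K(σ) = { τ | στ ∈ K }. A regular language K is *1-reversible* if Q_K(σ₁x) = Q_K(σ₂x) whenever x ∈ X and both σ₁xτ and σ₂xτ belong to K for some τ.

**Theorem 1** [8]. If G is almost terminal-fixed, then K = K(G) is 1-reversible.

*Proof.* Let σx, with x ∈ X, be a prefix of a word in K. If x is terminating, then Q_K(σx) = {λ}. If x = ⟨a,b⟩, then every derivation from S with trace σx reaches the nonterminal N(a,b), so Q_K(σx) is the set of traces of the derivations from N(a,b) to terminal words. In neither case does the quotient depend on σ. Thus K has finitely many quotients and is 1-reversible. ∎

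More is true. A language over X is *local* if it equals

(IX\* ∩ X\*F) \ X\*TX\*

for some I, F ⊆ X and T ⊆ X².

**Theorem 2.** If G is almost terminal-fixed, then K(G) is local.

*Proof.* Let I be the set of types of the productions of S, and let F be the set of terminating types. Let T contain all pairs xy except those in which x = ⟨a,b⟩ and N(a,b) has a production of type y.

Since a step of type ⟨a,b⟩ always introduces N(a,b), every word of K(G) begins in I, ends in F, and has no factor in T. Conversely, let x₁…xₙ have these three properties. We can apply a production of type x₁ to S. After a step of type xᵢ with i < n, the condition xᵢxᵢ₊₁ ∉ T supplies a production of type xᵢ₊₁ for the nonterminal just introduced. The last step terminates, so x₁…xₙ ∈ K(G). ∎

It is asked in [8] whether the control set is k-testable in the strict sense for some k. Local languages form the level k = 2 of this hierarchy, so the answer is affirmative. With the usual convention that short words are listed separately [7], every larger k will do as well.

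## 4. Inferring almost terminal-fixed languages

Every nonempty word w has a unique factorization

w = a₁…aₙ u bₙ…b₁, (1)

where n ≥ 0, the aᵢ and bᵢ are letters, and len(u) is 1 or 2. For w = λ we take n = 0 and u = λ.

Take a new start symbol S₀ and a new nonterminal [ab] for each pair of letters a, b. Put Y₀ = S₀ and Yᵢ = [aᵢbᵢ] for 1 ≤ i ≤ n, and define

P(w) = { Yᵢ₋₁→aᵢYᵢbᵢ | 1 ≤ i ≤ n } ∪ { Yₙ→u }.

These productions derive w from S₀. The whole algorithm is as follows.

> After reading w₁, …, wₜ, conjecture the grammar Hₜ with start symbol S₀ and production set P(w₁) ∪ … ∪ P(wₜ).

For example, the sample words acedb and ccfdc considered in [8] give

S₀→a[ab]b, [ab]→c[cd]d, [cd]→e,

S₀→c[cc]c, [cc]→c[cd]d, [cd]→f.

The two nonterminals that have to be merged in [8] carry the same name [cd] from the outset.

**Theorem 3.** The algorithm infers every almost terminal-fixed even linear language L from positive samples. Over a fixed alphabet, it processes each sample word w in time O(len(w) + 1).

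*Proof.* Let G be an almost terminal-fixed grammar for L. Whenever G contains A→aBb and B→λ, add A→ab. This changes neither L nor the continuing productions, and nonempty words can now be derived without λ-productions.

Hence, every w ∈ L, factorized as in (1), is derived in G by productions Aᵢ₋₁→aᵢAᵢbᵢ (1 ≤ i ≤ n) and Aₙ→u, where A₀ = S. Necessarily Aᵢ = N(aᵢ,bᵢ) for i ≥ 1. So the renaming

S₀ ↦ S, [ab] ↦ N(a,b)

turns every production of P(w) into a production of G. It therefore turns derivations in Hₜ into derivations in G, and L(Hₜ) ⊆ L for all t.

The production sets of H₁, H₂, … increase inside a finite set, which has O(|Σ|⁴) elements. Thus Hₜ is eventually a constant grammar H. This grammar contains P(w) for every w ∈ L, so L ⊆ L(H). Together with the previous inclusion, this gives L(H) = L.

For the time bound, store the conjecture as a table with one bit for each possible production. One scan of w from both ends sets the at most n + 1 bits of P(w). ∎

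Each Hₜ is itself almost terminal-fixed, and the proof of L(Hₜ) ⊆ L uses only that w₁, …, wₜ belong to L. We have

**Corollary 1.** L(Hₜ) is the smallest almost terminal-fixed language containing w₁, …, wₜ.

Since terminal-fixed grammars are almost terminal-fixed, Theorem 3 also gives the linear time inference of [8, Theorem 3] over a fixed alphabet.

Mäkinen remarks without proof that his result holds also when the terminals determine the left hand side of a continuing production. This case reduces to the one above, so Theorems 1–3 cover it too.

**Theorem 4.** Suppose that any two productions A→aBb and C→aDb of G satisfy A = C. Then there is an almost terminal-fixed grammar G′ with K(G′) = K(G), and hence L(G′) = L(G).

*Proof.* The nonterminals of G′ are the start symbol S₀ and the symbols [ab]. Put M(S₀) = {S}, and let M([ab]) be the set of all B for which G has a production of the form A→aBb. Whenever a member of M(Y) has a production of type ⟨a,b⟩ (resp. ⟨u⟩) in G, give G′ the production Y→a[ab]b (resp. Y→u). Then G′ is almost terminal-fixed. A step of type ⟨a,b⟩ in G introduces a member of M([ab]), so K(G) ⊆ K(G′).

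Conversely, consider a derivation of a terminal word in G′ with trace x₁…xₙ, in which Z₁ = S₀, Z₂, …, Zₙ are rewritten. Choose Aᵢ ∈ M(Zᵢ) having a production of type xᵢ in G. Then A₁ = S. If i < n and xᵢ = ⟨a,b⟩, then Zᵢ₊₁ = [ab]. So G has a production C→aAᵢ₊₁b, and the hypothesis forces C = Aᵢ. These productions, followed by the production of Aₙ of type xₙ, form a derivation in G with trace x₁…xₙ. ∎

## 5. Concluding remarks

We have seen that an almost terminal-fixed language can be inferred by writing down the productions displayed by its words. The argument also shows how small the class is. Over a given alphabet, all its members are generated by subsets of one finite set of productions, so there are only finitely many of them. For arbitrary reversible control sets no such finite set exists, and our method does not replace the algorithms of [1, 6] there.
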